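# The Price of Combining Welfare and Fairness in Private Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private (DP) mechanism that places a public facility can be judged by its total welfare loss or by the largest loss it imposes on an individual. Fish, Gonczarowski, Tang, and Vadhan studied two families of datasets on a line and concluded that these objectives can be optimized together. We determine how far that conclusion extends for a single facility.

Suppose each objective separately admits an $\epsilon$-DP guarantee on a family of datasets, and that the guarantees survive $k$ insertions or deletions of agents. The *price of compatibility* is the worst-case factor lost when one $3\epsilon$-DP mechanism must meet both guarantees on the family, with constant success probability. For fixed $k\ge1$, the price stays bounded as $\epsilon\to0$ on a finite network exactly when the network is a tree, and in a finite-dimensional normed space exactly when the unit ball is a polytope. For $d\ge2$, $k\ge1$, and $\epsilon\le1$, the price is $\Theta(1+(d/\epsilon k)^{1/2})$ in $d$-dimensional Euclidean space and $\Theta(1+\min\{d,(d/\epsilon k)^{1/3}\})$ in the Manhattan metric. We also determine the Euclidean price under approximate DP with small $\delta$. In every lower bound, each objective alone is met by a mechanism that ignores the data.

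## 1 Introduction

Differential privacy forces a planner to move a public facility away from its socially optimal location. Fish, Gonczarowski, Tang, and Vadhan [1] measure the resulting harm in two ways.

- $\mathrm{SWDIFF}$ is the total increase in the agents' distances to the facility.
- $\mathrm{FAIR}$ is the largest increase suffered by any one agent.

Both vanish at the optimum, so any conflict between them is caused by privacy. The conclusion of [1] is that there is essentially no conflict for single-peaked populations on a line. That paper asks what happens for other families of datasets, in higher dimensions, and under approximate DP.

A ring road shows what can go wrong. Total travel distance on a ring can have two sharp and nearly tied minima. Suppose the runner-up is a public landmark, while the winner is a town whose position can be learned only approximately. Building at the landmark loses almost no welfare, but sends the town's residents a long way. Building near the town harms nobody much, but misses a sharp minimum and loses far more welfare. Convexity rules this out on a line. In Euclidean space, we show that convexity does not help.

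We measure the conflict by the *price of compatibility* (Definition 2.2). It compares one mechanism that pursues both objectives with two specialists that each pursue one. The specialists' guarantees must tolerate $k$ inserted or deleted agents, and the combined mechanism may use three times their privacy budget. Our contributions are as follows.

1. **A characterization of when the objectives are compatible.** On a line or tree, the price is at most $2$, with no assumption on the family. For $k\ge1$, it is also bounded in every polyhedral norm. On every other finite network, and in every other finite-dimensional norm, it diverges as $\epsilon\to0$.
2. **A tight three-way tradeoff in Euclidean space.** For $k\ge1$, the price is $O(1+\sqrt{\Delta/\epsilon k})$ in doubling dimension $\Delta$. Euclidean space attains this bound in every dimension $d\ge2$. There, a constant price for all families requires $k$ of order $d/\epsilon$, and that much suffices.
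3. **A different exponent for Manhattan distance.** In $\ell_1^d$, the square root becomes a cube root, capped at $d$. The lower bound uses datasets in which every coordinate satisfies the stricter single-peakedness condition of [1].

| Space | Privacy | Price of compatibility |
|---|---|---|
| Line or tree | pure or approximate | at most $2$ |
| Fixed network with a cycle | pure | $\Theta(1+(\epsilon k)^{-1/2})$ |
| Fixed polyhedral norm | pure or approximate | $O(1)$ |
| Manhattan, $\ell_1^d$ | pure | $\Theta(1+\min\{d,(d/\epsilon k)^{1/3}\})$ |
| Euclidean, $\ell_2^d$ | pure | $\Theta(1+(d/\epsilon k)^{1/2})$ |
| Euclidean, $\ell_2^d$ | $\delta\le(\epsilon/10d)^2$ | $\Theta(1+(\sqrt{d\Lambda}/\epsilon k)^{1/2})$ |

*Table 1. Results for $k\ge1$, $\epsilon\le1$, and $d\ge2$, with $\Lambda=\min\{d,\ln(1/\delta)\}$. Each entry is a worst case over dataset families.*

### 1.1 Related Work

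**Private facility location and medians.** Gupta et al. [2] studied private facility location in general metrics. Haghifam, Steinke, and Ullman [3] and Kumar et al. [4] compute private geometric medians by locating a ball around the optimum and then optimizing inside it. One of our mechanisms follows this plan. The lower bounds in [1, 2, 3] treat one objective at a time, whereas ours apply where each objective alone is trivial.

We do not use the upper bounds of [1], and one of them needs care. If all $n$ agents sit at the center of an interval of length $m$, the tuned mechanism of [1] misses them by at least $m/(2n\epsilon)$ with probability at least $1/2$. Its welfare loss is then at least $m/(2\epsilon)$, which exceeds the bound stated there for large $n$. Theorem 3.1(a) shows that the qualitative conclusion of [1] holds nonetheless, up to constant factors in the privacy budget and failure probability.

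**Fairness and its price.** Pujol et al. [5] study the unequal effects of private data releases. Without privacy, Bertsimas, Farias, and Trichakis [6] quantify the welfare cost of fairness, and Han and Anshelevich [7] approximate sum and max objectives simultaneously. In [6, 7] the objectives have different optima. Here they share one.

**Techniques.** Convexity of distance on trees is classical [8], and Schummer and Vohra [9] found a similar split between trees and cycles for strategyproofness. Our phantom agents take their name from Moulin's phantom voters [10] and act like the regularizers used for localization in [11]. The polyhedral argument adapts the cone decomposition of Cook et al. [12]. We also use the exponential mechanism [13], packing arguments [14], and fingerprinting [15, 16].

## 2 Model and Preliminaries

### 2.1 Facility Location Framework

Let $(V,\rho)$ be a metric space whose closed balls are compact. A dataset $D$ is a nonempty finite multiset in $V$, and $D+t\{a\}$ denotes $D$ with $t$ more agents at $a$. The cost of a location is $f_D(y)=\sum_{x\in D}\rho(x,y)$. Fix a minimizer $\mathcal T(D)$ for each $D$. Following [1], put
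$$\mathrm{SWDIFF}(D,y)=f_D(y)-f_D(\mathcal T(D)),\qquad \mathrm{FAIR}(D,y)=\max_{x\in D}\big[\rho(x,y)-\rho(x,\mathcal T(D))\big].$$

A *network* is a finite connected graph with positive edge lengths, including all points along its edges, with the shortest-path metric.

We say that $V$ has *doubling dimension* at most $\Delta$, where $\Delta\ge1$, if every set of diameter at most $r$ is a union of at most $e^\Delta$ sets of diameter at most $r/2$. The volume argument gives $\Delta=d\ln9$ for any norm on $\mathbb R^d$. A network with $E$ edges admits $\Delta=\ln(4E)$, since each half-edge is isometric to an interval.

A dataset of odd size on the line *collapses towards the median* [1] if, on each side of the median, the gaps between consecutive agents do not increase as the median is approached.

### 2.2 Differential Privacy

Throughout, $0<\epsilon\le1$ and $0\le\delta\le1/100$. Mechanisms accept datasets of every size. Two datasets are *neighbors* if one is obtained from the other by moving one agent. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
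$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$$
for all neighbors $D,D'$ and all events $S$. As in [1], privacy is required on all datasets.

Privacy parameters add under adaptive composition. If $h$ agents move, the inequality holds with parameters $(h\epsilon,\,he^{h\epsilon}\delta)$; this is *group privacy*.

If a loss $q$ changes by at most $s$ between neighbors, then the *exponential mechanism*, which reweights a fixed measure by $e^{-\epsilon q/2s}$, is $\epsilon$-DP [13]. With the uniform measure on $N$ options, its expected loss exceeds the minimum by at most $(2s/\epsilon)\ln N$.

### 2.3 The price of compatibility

A *family* $\mathcal F$ is a set of datasets of a common size $n$. An *edit* inserts or deletes one agent. Let $\mathcal F^{(k)}$ consist of the datasets within $k$ edits of a member of $\mathcal F$.

**Definition 2.1 (Benchmark).** A pair $F,W>0$ is a *benchmark* for $\mathcal F$ with *slack* $k$ if there are $(\epsilon,\delta)$-DP mechanisms $\mathcal M_F$ and $\mathcal M_W$ such that, for every $D\in\mathcal F^{(k)}$,
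$$\Pr[\mathrm{FAIR}(D,\mathcal M_F(D))\le F]\ge0.99,\qquad \Pr[\mathrm{SWDIFF}(D,\mathcal M_W(D))\le W]\ge0.99.$$
A location $y$ is *$\gamma$-good* for $D$ if $\mathrm{FAIR}(D,y)\le\gamma F$ and $\mathrm{SWDIFF}(D,y)\le\gamma W$.

**Definition 2.2 (Price of compatibility).** $\mathrm{Price}_V(k;\epsilon,\delta)$ is the infimum of the $\gamma\ge1$ with the following property. For every family $\mathcal F$ and every benchmark with slack $k$, some $(3\epsilon,3\delta)$-DP mechanism returns a $\gamma$-good location with probability at least $0.9$ on every $D\in\mathcal F$. We omit $\delta$ when it is zero.

Slack plays the role of the tolerance $\lambda$ in [1]. Making $k$ edits moves the empirical distribution by at most $k/n$ in total variation, and hence also in Kolmogorov–Smirnov distance. Rescaling the metric does not change the price, so our examples in $\mathbb R^d$ fit inside any prescribed ball.

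## 3 Overview of results and proofs

The first two theorems identify the spaces in which the objectives are compatible.

**Theorem 3.1 (Networks).** Let $V$ be a network.

(a) If $V$ is a tree, then $\mathrm{Price}_V(k;\epsilon,\delta)\le2$ for every $k\ge0$.

(b) If $V$ has a cycle, then $\mathrm{Price}_V(0;\epsilon)=\infty$, and $\mathrm{Price}_V(k;\epsilon)=\Theta(1+(\epsilon k)^{-1/2})$ for $k\ge1$. The constants depend only on the number of edges.

**Theorem 3.2 (Norms).** Let $V$ be a finite-dimensional normed space, and fix $k\ge1$.

(a) If the unit ball is a polytope, then $\mathrm{Price}_V(k;\epsilon,\delta)$ is at most a constant depending only on $V$.

(b) Otherwise, $\mathrm{Price}_V(k;\epsilon)\to\infty$ as $\epsilon\to0$.

*Proof sketch (full proofs in Sections 5–7).* In the positive cases, there is a route from the welfare specialist's output toward the fairness specialist's output that reaches a fair location at no extra cost. A cycle defeats this because costs need not be convex. A non-polyhedral norm defeats it because costs can have narrow valleys in arbitrarily close directions. ∎

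Slack limits the conflict in every doubling space.

**Theorem 3.3 (General upper bound).** If $V$ has doubling dimension at most $\Delta$ and $k\ge1$, then $\mathrm{Price}_V(k;\epsilon,\delta)=O(1+\sqrt{\Delta/\epsilon k})$.

Our main lower bound shows that Euclidean space is as bad as this theorem allows.

**Theorem 3.4 (Euclidean distance).** Let $d\ge2$, $k\ge1$, and $0\le\delta\le(\epsilon/10d)^2$. Put $\Lambda=\min\{d,\ln(1/\delta)\}$, so that $\Lambda=d$ under pure DP. Then
$$\mathrm{Price}_{\ell_2^d}(k;\epsilon,\delta)=\Theta\Bigg(1+\bigg(\frac{\sqrt{d\Lambda}}{\epsilon k}\bigg)^{1/2}\Bigg).$$

*Proof sketch (full proof in Section 7).* Let $K\approx\sqrt{d\Lambda}/\epsilon$, which is too few unit vectors to average privately. A town of about $RK$ agents balances the pull of a distant population, creating an almost flat valley. We let $K$ agents turn this valley by an angle of up to $1/R$. A village of about $k$ agents, at distance $R$ from the town, fixes the position of the optimum along the valley.

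Building in the village has $\mathrm{FAIR}=O(1)$, and building in the town has $\mathrm{SWDIFF}=O(kR)$. A private mechanism cannot find the valley far from the town. It must therefore accept $\mathrm{FAIR}=\Omega(R)$ or $\mathrm{SWDIFF}=\Omega(K)$. Take $R\approx\sqrt{K/k}$. ∎

Manhattan valleys contain whole boxes, which makes them easier to find.

**Theorem 3.5 (Manhattan distance).** For $d,k\ge1$,
$$\mathrm{Price}_{\ell_1^d}(k;\epsilon)=\Theta\bigg(1+\min\Big\{d,\Big(\frac d{\epsilon k}\Big)^{1/3}\Big\}\bigg).$$
The lower bound holds even for families in which every coordinate of every dataset collapses towards the median.

The constants in Theorems 3.3–3.5 are universal. We have not optimized them.

## 4 Basic Properties of FAIR and SWDIFF

**Lemma 4.1.**

(a) $\mathrm{FAIR}(D,y)\le\rho(y,\mathcal T(D))$, with equality if some agent is at $\mathcal T(D)$.

(b) If $D'$ is within $k$ edits of $D$, then $f_{D'}-f_D$ is $k$-Lipschitz.

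(c) Suppose in addition that $f_D(y)-f_D(t)\ge\kappa\rho(y,t)$ for all $y$, where $\kappa>k$. Then $t$ is the unique optimum of $D'$, and $\mathrm{SWDIFF}(D',y)\le\mathrm{SWDIFF}(D,y)+k\rho(y,t)$.

*Proof.* Parts (a) and (b) follow from the triangle inequality, and (c) follows from (b). ∎

A fair location need not be close to the optimum in general. One unit of slack lets us find a location that is.

**Lemma 4.2 (Anchor).** Let $(F,W)$ be a benchmark with slack $k\ge1$. There is an $(\epsilon,\delta)$-DP mechanism whose output $a$ satisfies $\rho(a,\mathcal T(D))\le F$ with probability at least $0.96$ for every $D\in\mathcal F$.

*Proof.* Fix $o\in V$ and output $\mathcal M_F(D+\{o\})$. The dataset $D^+=D+\{\mathcal T(D)\}$ lies in $\mathcal F^{(k)}$ and has unique optimum $\mathcal T(D)$. By Lemma 4.1(a), $\mathcal M_F(D^+)$ is farther than $F$ from that point with probability at most $0.01$. Since $D^+$ and $D+\{o\}$ differ in at most one agent, the failure probability is at most $0.01e^\epsilon+\delta<0.04$. ∎

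We call this output the *anchor*.

## 5 Incompatibility of welfare and fairness

### 5.1 Networks with a cycle

*Proof of the lower bounds in Theorem 3.1(b).* Let $K=\lfloor1/\epsilon\rfloor$, let $\kappa$ be any real number with $k<\kappa\le K/2$, and put $R=\sqrt{K/\kappa}$. We show that the price is at least $R/5000$. For $k=0$, the result then follows by letting $\kappa\to0$. For $k\ge1$, take $\kappa=2k$ if $K\ge4k$; otherwise the claimed bound is a constant.

**The family.** Let $C$ be a shortest cycle, of length $L$. Distances along $C$ equal distances in $V$, since a shortcut would create a shorter cycle. Rescale so that an interval $I=[-6R,6R]$, of length less than $L/2$, lies in the interior of an edge of $C$.

For $t\in\{R+j/500:1\le j\le500\}$, put $q=(1-\kappa/K)t/2$, and let $\bar q$ be the point of $C$ opposite $q$. The dataset $D_t$ has $K$ agents at each of $0$, $t$, and $\bar q$.

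For $y\in I$, we have $\rho(y,\bar q)=L/2-|y-q|$. Hence $f_{D_t}(t)=K(L/2+q)$ and
$$f_{D_t}(y)-f_{D_t}(t)=\begin{cases}K|y-t|,&y\ge q,\\ K|y|+\kappa t,&y\le q.\end{cases}\tag{1}$$
For $y\notin I$, we have $\rho(y,t)\ge4R\ge2t$ and $\rho(y,0)+\rho(y,\bar q)\ge L/2-q$. The excess cost there is at least $K(\rho(y,t)-2q)\ge K\rho(y,t)/2$. So the excess cost is at least $\kappa\rho(y,t)$ everywhere.

**The benchmark.** By Lemma 4.1, the optimum remains $t$ after $k$ edits. The constant output $R$ achieves $F=1$. The constant output $0$ has welfare loss at most $(\kappa+k)t$, so it achieves $W=4\kappa R$.

**The conflict.** Let $y$ be $\gamma$-good for $D_t$, where $\gamma=R/5000$. By Lemma 4.1(a), $\rho(y,t)\le R/2$, so $y\in I$ and $y\ge q$. Equation (1) then gives $|y-t|\le\gamma W/K<1/1000$. The $500$ sets of good locations are therefore disjoint.

Any two of the datasets differ in at most $2K\le2/\epsilon$ agents. By group privacy, a successful $3\epsilon$-DP mechanism run on one of them would give each good set probability at least $0.9e^{-6}>1/500$. This is impossible. ∎

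For $k=0$ and $\epsilon=1$, this example has only three agents.

### 5.2 Non-polyhedral norms

*Proof of Theorem 3.2(b).* The unit ball has infinitely many extreme points. By compactness, there are distinct extreme points $u_1,u_2$ with $F=\|u_1-u_2\|$ as small as we like. It suffices to show that the price is at least $\gamma=1/(2F)$ for all sufficiently small $\epsilon$.

Let $D_j$ have $K$ agents at $0$ and $K+k+1$ agents at $u_j$. Put $h_j(y)=\|y\|+\|y-u_j\|-1\ge0$. Then
$$f_{D_j}(y)-f_{D_j}(u_j)=Kh_j(y)+(k+1)\|y-u_j\|.$$
By Lemma 4.1, the constant outputs $u_1$ and $0$ show that $F$ and $W=2k+1$ form a benchmark for $\{D_1,D_2\}$, whatever $K$ is. The $\gamma$-good locations for $D_j$ lie in the compact set
$$G_j(K)=\{y:\|y-u_j\|\le1/2,\ h_j(y)\le\gamma W/K\}.$$

Suppose $h_j(y)=0$ and $y\notin\{0,u_j\}$. Then $u_j$ is a proper convex combination of the unit vectors $y/\|y\|$ and $(u_j-y)/\|u_j-y\|$. Since $u_j$ is extreme, $y$ lies on the segment $[0,u_j]$.

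The two segments meet only at $0$, which is in neither $G_j(K)$. Thus the decreasing compact sets $G_1(K)\cap G_2(K)$ have empty intersection, and one of them is empty. Fix such a $K$. By group privacy, a successful mechanism would need $0.9\le0.1\,e^{3\epsilon(K+k+1)}$, which fails for small $\epsilon$. ∎

## 6 Positive results on restricted spaces

In the upper-bound proofs, we fix a benchmark and a dataset $D\in\mathcal F$, and write $T=\mathcal T(D)$.

### 6.1 Trees

*Proof of Theorem 3.1(a).* For $y\ne T$, some agent lies outside the component of $V\setminus\{T\}$ that contains $y$. Otherwise, a small step into that component would help everyone. This agent loses exactly $\rho(y,T)$, so $\mathrm{FAIR}(D,y)=\rho(y,T)$.

Let $a=\mathcal M_F(D)$ and $z=\mathcal M_W(D)$. Output the point $y$ on the path from $a$ to $z$ at distance $\min\{F,\rho(a,z)\}$ from $a$. This mechanism is $(2\epsilon,2\delta)$-DP.

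With probability at least $0.98$, both specialists succeed, and then $\rho(y,T)\le2F$. The path from $a$ to $z$ joins the path from $T$ to $z$ within distance $\rho(a,T)\le F$ of $a$. Hence $y$ lies between $T$ and $z$. Since $f_D$ is convex along paths of a tree, $f_D(y)\le f_D(z)$. ∎

### 6.2 Polyhedral norms

*Proof of Theorem 3.2(a).* Write the norm on $\mathbb R^d$ as $\|x\|=\max_i\langle b_i,x\rangle$ for finitely many vectors $b_i$. Let $\mathcal N$ be the set of nonzero differences $b_i-b_j$. Each choice of signs $(s_\nu)_{\nu\in\mathcal N}$ defines a polyhedral cone
$$\{x:s_\nu\langle\nu,x\rangle\ge0\text{ for all }\nu\in\mathcal N\},$$
and these cones cover $\mathbb R^d$. Fix finitely many generators of norm one for each cone. Let $\theta>0$ be the least nonzero value of $|\langle\nu,r\rangle|$ over $\nu\in\mathcal N$ and all generators $r$.

**The mechanism.** Compute the anchor and $z=\mathcal M_W(D)$, and translate so that the anchor is $0$. By Carathéodory's theorem, $z=\sum_l c_lr_l$ with $c_l\ge0$, using at most $d$ generators of one cone. Output
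$$y=\sum_l\min\{c_l,\,2F/\theta\}\,r_l.$$
This is $(2\epsilon,2\delta)$-DP. With probability at least $0.95$, we have $\|T\|\le F$ and $\mathrm{SWDIFF}(D,z)\le W$. Then $\|y-T\|\le(1+2d/\theta)F$, and it remains to prove $f_D(y)\le f_D(z)$.

**Welfare.** Put $\alpha=y-T$ and $\beta=z-y$. Using the signs of the chosen cone, $s_\nu\langle\nu,\beta\rangle\ge0$. If this inequality is strict, some generator with a truncated coefficient has $s_\nu\langle\nu,r_l\rangle\ge\theta$. In that case $s_\nu\langle\nu,y\rangle\ge2F\ge s_\nu\langle\nu,T\rangle$. Therefore
$$\langle\nu,\alpha\rangle\langle\nu,\beta\rangle\ge0\quad\text{for all }\nu\in\mathcal N.\tag{2}$$

Fix an agent $x$. Let $b_i$ and $b_j$ attain the norms of $T+\alpha-x$ and $T+\beta-x$, respectively. The sum of these norms is
$$\langle b_i+b_j,T-x\rangle+\langle b_i,\alpha\rangle+\langle b_j,\beta\rangle.$$
By (2), either $\langle b_j,\beta\rangle\le\langle b_i,\beta\rangle$ or $\langle b_i,\alpha\rangle\le\langle b_j,\alpha\rangle$. In both cases, the sum is at most $\|T-x\|+\|z-x\|$.

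Adding over agents gives $f_D(y)+f_D(T+\beta)\le f_D(T)+f_D(z)$. Since $T$ is optimal, $f_D(y)\le f_D(z)$. ∎

## 7 Tight bounds on the price

### 7.1 Mechanisms and upper bounds

#### 7.1.1 Doubling and Euclidean spaces

The first mechanism steers the welfare specialist by adding phantom agents at the anchor.

**Lemma 7.1 (Phantom agents).** Given a benchmark with slack $k\ge1$, some $(2\epsilon,2\delta)$-DP mechanism achieves
$$\mathrm{FAIR}\le3\max\{F,W/k\}\quad\text{and}\quad\mathrm{SWDIFF}\le3W$$
with probability at least $0.95$ on every $D\in\mathcal F$.

*Proof.* If $W\le F$, output $\mathcal M_W(D+\{o\})$ for a fixed point $o$. We have $\mathrm{SWDIFF}(D+\{T\},y)=\mathrm{SWDIFF}(D,y)+\rho(y,T)$. The argument of Lemma 4.2 therefore bounds both losses by $W$ with probability at least $0.96$.

If $W>F$, let $t=\min\{k,\lceil W/F\rceil\}$. Compute the anchor $a$ and output $y=\mathcal M_W(D+t\{a\})$. The augmented dataset lies in $\mathcal F^{(k)}$ for every $a$. When both steps succeed,
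$$f_D(y)+t\rho(y,a)\le f_D(T)+tF+W.$$
Hence $\mathrm{SWDIFF}(D,y)\le tF+W\le3W$. Also $\rho(y,T)\le2F+W/t\le3\max\{F,W/k\}$. ∎

The second mechanism minimizes cost near the anchor. It relies on standard tools of private optimization, which we record for completeness.

**Lemma 7.2 (Optimization in a ball).** For any closed ball $B$ of radius $r$, there is a private mechanism with output $y\in B$ and $\mathbb Ef_D(y)\le\min_Bf_D+rH$ for all $D$. One may take:

(a) $H=97\Delta/\epsilon$ under $\epsilon$-DP, in doubling dimension at most $\Delta$;

(b) $H=O(\sqrt{d\ln(1/\delta)}/\epsilon)$ under $(\epsilon,\delta)$-DP with $\delta>0$, in $\ell_2^d$.

*Proof.* (a) Put $S_0=B$, $r_j=2^{1-j}r$, and $\epsilon_j=(\epsilon/4)(3/4)^j$. Given $S_j$ of diameter at most $r_j$, fix a point $a_j\in S_j$ and a cover of $S_j$ by at most $e^\Delta$ nonempty subsets of diameter at most $r_{j+1}$.

Choose $S_{j+1}$ from this cover by the $\epsilon_j$-DP exponential mechanism with loss $S\mapsto\inf_Sf_D-f_D(a_j)$. This loss has sensitivity at most $2r_j$. The budgets sum to at most $\epsilon$, and the expected total increase in the infimum is at most $\sum_j4r_j\Delta/\epsilon_j=96r\Delta/\epsilon$. Stop and output $a_j$ once $|D|\,r_j\le r$.

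(b) We use noisy projected subgradient descent [17]. Start at the center, take $J$ steps with noise $N(0,(2J/\zeta)I)$, and average the iterates. Subgradients have sensitivity $2$, so the procedure is $\zeta$-zero-concentrated DP, and hence $(\zeta+2\sqrt{\zeta\ln(1/\delta)},\delta)$-DP [18]. The usual subgradient bound gives expected excess cost at most $r\sqrt{|D|^2/J+2d/\zeta}$. Take $\zeta=\epsilon^2/(9\ln(1/\delta))$ and $J$ large. ∎

*Proof of Theorem 3.3 and of the upper bounds in Theorems 3.1(b) and 3.4.* Compute the anchor. For measurability, round it to a point within distance $F$ in a fixed countable dense set. Apply Lemma 7.2 to the ball of radius $2F$ about this point. By Markov's inequality, with probability at least $0.91$ we obtain $\mathrm{FAIR}\le4F$ and $\mathrm{SWDIFF}\le40FH$.

This mechanism loses a factor $\max\{4,40FH/W\}$, while Lemma 7.1 loses a factor $3\max\{1,W/(kF)\}$. If both factors exceed $4$, their product is $120H/k$. The choice between the two mechanisms does not depend on the data, so
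$$\mathrm{Price}_V(k;\epsilon,\delta)\le\max\big\{4,\sqrt{120H/k}\big\}.$$
Part (a) of Lemma 7.2 gives Theorem 3.3 and the network bound. In $\ell_2^d$, the better of (a) and (b) gives $H=O(\sqrt{d\Lambda}/\epsilon)$. ∎

#### 7.1.2 Manhattan space

In $\ell_1^d$, we can move from the anchor toward the welfare specialist's output separately in each coordinate. Moving too far is harmless for welfare, so the mechanism penalizes only coordinates that stop short.

**Lemma 7.3.** Given a benchmark in $\ell_1^d$ with $\delta=0$ and slack $k\ge1$, each of the following is achieved by some $3\epsilon$-DP mechanism with probability at least $0.9$ on every $D\in\mathcal F$:

(a) $\mathrm{FAIR}\le(d+1)F$ and $\mathrm{SWDIFF}\le W$;

(b) $\mathrm{FAIR}\le4\gamma F$ and $\mathrm{SWDIFF}\le W+20dF/(\gamma\epsilon)$, for any given $\gamma\in[1,d]$.

*Proof.* Compute the anchor and $z=\mathcal M_W(D)$. Translate and reflect the coordinates so that the anchor is $0$ and $z\ge0$. With probability at least $0.95$, we have $\|T\|_1\le F$ and $\mathrm{SWDIFF}(D,z)\le W$. Assume this event.

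For $\xi\in[0,\infty)^d$, let $y(\xi)$ be the coordinatewise minimum of $\xi$ and $z$. Define
$$q(\xi)=\max\Big(\{0\}\cup\big\{\,|\{x\in D:x_j>\xi_j\}|-n/2\ :\ \xi_j<z_j\big\}\Big).$$
This loss has sensitivity $1$. Each $T_j$ is a median of coordinate $j$, so $q(\xi)=0$ whenever $\xi\ge T^+$, the coordinatewise positive part of $T$.

We claim that
$$\mathrm{SWDIFF}(D,y(\xi))\le W+2q(\xi)F.\tag{3}$$
The cost is a sum of convex functions $f_j$ of single coordinates. If $y_j$ lies between $T_j$ and $z_j$, then $f_j(y_j)\le f_j(z_j)$. Otherwise, $0\le y_j=\xi_j<\min\{T_j,z_j\}$. The right derivative of $f_j$ at $y_j$ is then at least $-2q(\xi)$, so $f_j(y_j)-f_j(T_j)\le2q(\xi)|T_j|$. Summing over $j$ proves (3).

For (a), output $y(\xi)$ with $\xi=(F,\dots,F)$.

For (b), let $\pi$ be the law of $d$ independent exponential variables of mean $\gamma F/d$. Sample $\xi$ from $\{\|\xi\|_1\le(2\gamma+1)F\}$ with density proportional to $e^{-\epsilon q/2}$ relative to $\pi$, and output $y(\xi)$. This step is $\epsilon$-DP, and $\|y(\xi)-T\|_1\le4\gamma F$.

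We have $\pi(\xi\ge T^+)\ge e^{-d/\gamma}$. Conditional on this event, $\xi-T^+$ again has law $\pi$, so its norm is at most $2\gamma F$ with probability at least $1/2$. The allowed points with $q=0$ thus have $\pi$-measure at least $e^{-d/\gamma}/2$.

It follows that $\Pr[q>Q]\le2e^{d/\gamma-\epsilon Q/2}$, which equals $1/20$ at
$$Q=\frac2\epsilon\Big(\frac d\gamma+\ln40\Big)\le\frac{10d}{\gamma\epsilon}.$$
Now apply (3). ∎

*Proof of the upper bound in Theorem 3.5.* Put $\gamma=\max\{1,(d/\epsilon k)^{1/3}\}$. If $\gamma>d$, use Lemma 7.3(a). Otherwise, if $W\le\gamma kF$, Lemma 7.1 loses a factor of at most $3\gamma$. In the remaining case, Lemma 7.3(b) gives $\mathrm{FAIR}\le4\gamma F$ and
$$\mathrm{SWDIFF}\le W+\frac{20dW}{\gamma^2\epsilon k}\le21\gamma W.\qquad∎$$

### 7.2 Information-theoretic lower bounds

#### 7.2.1 Euclidean space

We reduce from private mean estimation. The next lemma is the lower bound of Steinke and Ullman [15] in the form we need. We include a proof based on the fingerprinting identity of [16].

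**Lemma 7.4.** Under the hypotheses of Theorem 3.4, there is a nonnegative integer $K\ge c\sqrt{d\Lambda}/\epsilon-1$, with $c>0$ universal, such that the following holds if $K\ge1$.

Let $z\mapsto D_z$ map $K$-tuples of unit vectors in $\mathbb R^{d-1}$ to datasets of a common size, so that changing one vector moves at most three agents. Let $\mathcal M$ be $(3\epsilon,3\delta)$-DP. Then no function of $\mathcal M(D_z)$ is within $1/10$ of $\bar z=\frac1K\sum_iz_i$ with probability at least $0.9$ for every $z$.

*Proof.* Suppose such an estimate $\hat\mu$ exists. Projecting it onto the unit ball does not increase its error, so assume $\|\hat\mu\|\le1$. For a change of $b$ vectors, group privacy gives parameters $\eta=9b\epsilon$ and $\delta'\le e^{2\eta}\delta/\epsilon$.

If $\Lambda<10^5$, then $d$ is bounded by a universal constant, because $\Lambda\ge2\ln d$. Take $K=\lfloor1/(9\epsilon)\rfloor$. Comparing the inputs $(u,\dots,u)$ and $(-u,\dots,-u)$ gives $0.9\le0.1e+0.02$, a contradiction.

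Otherwise, put $\lambda=\Lambda/10^5\ge1$, $b=\lfloor\lambda/\epsilon\rfloor$, $m=\lceil\sqrt{d/\Lambda}\rceil$, $K=mb$, and $d'=d-1$. Then $K$ has the required size, $\eta\le9\lambda$, and $2\sqrt d\,\delta'\le2\sqrt{d\delta}/\epsilon\le1/5$.

Draw $\theta$ uniformly from $[-1,1]^{d'}$. Given $\theta$, draw independent vectors $X_1,\dots,X_m\in\{\pm1\}^{d'}$ with independent coordinates and mean $\theta$. Let $z$ consist of $b$ copies of each $X_i/\sqrt{d'}$. Since $\mathbb E\|\hat\mu-\bar z\|\le0.3$ and $\mathbb E\langle\bar z,\theta\rangle=\sqrt{d'}/3$, we have $\mathbb E\langle\hat\mu,\theta\rangle\ge\sqrt{d'}/30$.

Put $Z_i=\langle\hat\mu,X_i-\theta\rangle$ and $g(\theta)=\mathbb E[\hat\mu\mid\theta]$. Differentiating the likelihood and then integrating by parts gives
$$\sum_i\mathbb EZ_i=\mathbb E\sum_j(1-\theta_j^2)\,\partial_jg_j(\theta)=2\,\mathbb E\langle\hat\mu,\theta\rangle\ge\frac{\sqrt{d'}}{15}.\tag{4}$$

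Replacing $X_i$ in the mechanism's input by an independent copy changes at most $b$ vectors, and makes the estimate independent of $X_i$ given $\theta$. Privacy and Hoeffding's inequality therefore give $\Pr[Z_i>t]\le e^{\eta-t^2/2}+\delta'$ for $t\ge0$. Since $Z_i\le2\sqrt d$, integration yields
$$\mathbb EZ_i\le\sqrt{2\eta}+\sqrt{\pi/2}+1/5\le6\sqrt\lambda.$$
As $m\le3\sqrt{d'/\Lambda}$, the sum in (4) is at most $18\sqrt{d'/10^5}<\sqrt{d'}/15$. This is a contradiction. ∎

*Proof of the lower bound in Theorem 3.4.* Take $K$ from Lemma 7.4. We may assume $K\ge30000k$, since otherwise the claimed bound is a constant. Put $R=\lfloor\sqrt{K/k}\rfloor$ and $v=3k+5$. We show that the price is at least $R/32000$.

**The family.** For unit vectors $z_1,\dots,z_K$ orthogonal to $e_1$, define
$$p=RKe_1+\sum_iz_i,\qquad u=p/\|p\|,\qquad A=2\lceil\|p\|/2\rceil.$$
Then $RK\le\|p\|\le A\le2RK$ and $A-\|p\|\le2$. Let $n=3RK+K+v$ and $L=nR^2$. The dataset $D_z$ consists of the following $n$ agents:

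- a *town* of $A$ agents at $0$;
- a *village* of $v$ agents at $w=Re_1$;
- $RK$ agents at $Le_1$, and one agent at each $Lz_i$;
- $RK-A/2$ padding pairs, each with one agent at $Le_1$ and one at $-Le_1$.

Changing one $z_i$ changes $A$ by $0$ or $\pm2$, so it moves at most three agents. The angle between $u$ and $e_1$ has tangent at most $1/R$, so $\|Ru-w\|\le1$.

**The cost function.** For every unit vector $\omega$ and every $y$,
$$0\le\|y-L\omega\|-L+\langle\omega,y\rangle\le\frac{\|y\|^2}{2L}.$$
Up to an additive constant, $f_{D_z}$ therefore equals
$$\phi(y)=A\|y\|-\langle p,y\rangle+v\|y-w\|+E(y),\qquad 0\le E(y)\le\frac{\|y\|^2}{2R^2}.$$
In particular, $\phi\ge0$, $\phi(0)=vR$, and $\phi(Ru)\le(A-\|p\|)R+v+1$. Using $\|y\|-R\ge-\|y-w\|$, we obtain
$$\phi(y)-\phi(Ru)\ge\|p\|\big(\|y\|-\langle u,y\rangle\big)+(v-2)\|y-w\|-(v+1).\tag{5}$$

**The benchmark.** Let $D'$ be within $k$ edits of $D_z$, and let $T'$ be any optimum of $D'$. By (5) and Lemma 4.1(b),
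$$0\ge f_{D'}(T')-f_{D'}(Ru)\ge(v-2-k)\|T'-w\|-(v+1+k).$$
Thus $\|T'-w\|\le2$, and the constant output $w$ achieves $F=2$. Moreover,
$$\mathrm{SWDIFF}(D',0)\le\phi(0)-\phi(T')+k\|T'\|\le vR+k(R+2)\le10kR.$$
So the constant output $0$ achieves $W=10kR$.

**The conflict.** Let $y$ be $\gamma$-good for $D_z$, where $\gamma=R/32000$. A village agent loses at least $\|y-w\|-2$. Hence $\|y-w\|\le2\gamma+2\le R/2$, and so $\|y\|\ge R/2$.

Write $\hat y=y/\|y\|$, so that $\|y\|-\langle u,y\rangle=\|y\|\,\|\hat y-u\|^2/2$. By (5),
$$\frac{R^2K}{4}\|\hat y-u\|^2\le\gamma W+v+1\le\frac K{3200}+9k\le\frac K{1600}.$$
Thus $R\|\hat y-u\|\le1/20$.

Let $\Pi$ be the orthogonal projection onto $e_1^\perp$. Then $R\,\Pi u=(RK/\|p\|)\,\bar z$, and $1-1/(2R^2)\le RK/\|p\|\le1$. Consequently,
$$\|R\,\Pi\hat y-\bar z\|\le\frac1{20}+\frac1{2R^2}\le\frac1{10}.$$
A good location therefore yields an estimate of $\bar z$. By Lemma 7.4, no $(3\epsilon,3\delta)$-DP mechanism finds one with probability $0.9$ on every $D_z$. ∎

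#### 7.2.2 Manhattan space

*Proof of the lower bound in Theorem 3.5.* Put $R=\lfloor\min\{d,(d/\epsilon k)^{1/3}\}\rfloor$. We may assume $R\ge1000$. Set
$$\gamma=R/1000,\qquad s=\lfloor d/R\rfloor,\qquad K=\lfloor s/(6\epsilon)\rfloor,\qquad v=2k+1.$$
Since $s\ge d/(2R)$ and $d/\epsilon\ge kR^3$, we have $K\ge kR^2/24\ge v$.

**The family.** Split the first $sR$ coordinates into $s$ blocks of size $R$. Let $t$ range over the $0/1$ vectors with exactly one $1$ in each block and zeros elsewhere. Write $\mathbf 1$ for the all-ones vector, and fix any integer $N\ge0$. The dataset $D_t$ has:

- $K+v$ agents at $t$;
- one agent at $2i\,\mathbf 1$ for each $1\le i\le K+N$;
- one agent at $-(2i-1)\mathbf 1$ for each $1\le i\le N$.

Its size is odd and can be arbitrarily large. In coordinate $j$, the median lies in the stack at $t_j$. Moving outward on either side, the gaps are $0$ within the stack, then $1$ or $2$, and then always $2$. So every coordinate collapses towards the median.

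The cost in coordinate $j$ is convex. It has slope $-(2K+v)$ just left of $t_j$, and slope $v$ on $(t_j,2)$.

**The benchmark.** The excess cost is at least $v\|y-t\|_1$, so Lemma 4.1(c) applies. The constant output $0$ achieves $F=s$. The indicator vector of the first $sR$ coordinates has welfare loss at most $(v+k)sR$, so it achieves $W=4ksR$.

**The conflict.** Fix $y$, and let $Y=\{j:y_j>1/2\}$. Suppose $y$ is $\gamma$-good for $D_t$. Fairness gives $\|y-t\|_1\le\gamma s$, so $|Y|\le s+2\gamma s\le3\gamma s$.

Each $j\notin Y$ with $t_j=1$ contributes at least $K$ to the welfare loss. Since $\gamma W=ksR^2/250\le Ks/2$, the set $Y$ contains at least $s/2$ of the ones of $t$.

Now choose $t$ uniformly, keeping $y$ fixed. If $|Y|>3\gamma s$, then $y$ is never good. Otherwise, the number of ones of $t$ in $Y$ is a sum of independent indicators with mean $\mu\le3\gamma s/R=0.003s$. The Chernoff bound gives
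$$\Pr_t[y\text{ is }\gamma\text{-good for }D_t]\le(2e\mu/s)^{s/2}\le e^{-2s}.$$

Any two datasets in the family differ in at most $K+v\le s/(3\epsilon)$ agents. Fix one of them, $D_*$. For every $3\epsilon$-DP mechanism $\mathcal M$, group privacy gives
$$\mathbb E_t\Pr[\mathcal M(D_t)\text{ is }\gamma\text{-good for }D_t]\le e^s\,\mathbb E_t\Pr[\mathcal M(D_*)\text{ is }\gamma\text{-good for }D_t]\le e^{-s}<0.9.$$
Hence the price is at least $R/1000$. ∎

## 8 Discussion

The compatibility reported in [1] comes from the geometry of the line. Single-peakedness is unnecessary on trees, and coordinatewise single-peakedness does not prevent a conflict in Manhattan space. What does suffice in every doubling space is that the separate guarantees tolerate about $\Delta/\epsilon$ additional agents.

Slack of order $\sqrt n$, which corresponds to the typical tolerance $\lambda=\Theta(1/\sqrt n)$ in [1], is not always enough. In the pure-DP Euclidean construction, taking $k\approx(d/\epsilon)^{3/5}$ gives $n=\Theta(k^2)$ and a loss factor of $\Omega((d/\epsilon)^{1/5})$.

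Our bounds are worst cases over families. They do not assert a conflict on any particular large family, such as the set of all coordinatewise single-peaked datasets. The upper bounds also use a constant-factor increase in the privacy budget, and we have fixed the failure probabilities. It remains open to find the sharp dependence on those probabilities, the dimension exponent for other $\ell_p$ norms, and the Manhattan price under approximate DP.
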